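\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{ro}{Corollary}
\newtheorem{lm}{Lemma}
\theoremstyle{definition}
\newtheorem{df}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{An exponential threshold for the compatibility of linear conditional expectations of count variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: This paper studies when $n$ count variables can have prescribed linear conditional expectations, each given all the others. This semi-parametric specification has been recommended for spatial count data, because its parametric versions are rarely compatible. We show that its compatibility is governed by the size of the counts, with a threshold that is exponential in $n$. Every coefficient matrix that satisfies the classical second-order conditions admits a bounded count solution once the means are large enough, and under uniform bounds on the matrix, means of order $n^32^n$ suffice. Conversely, for almost every dense symmetric matrix, a non-constant count solution needs means of size $2^{n-O(\log n)}$ if it has all moments, and $2^{n-o(n)}$ if it has three. On square lattices the threshold is exponential for every choice of positive weights. The reason is that linear regressions force bivariate margins to have elliptical moments up to an order that grows geometrically with the number of sites. No assumption is made on the conditional distributions or variances, and no Markov property is required.

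\section{Introduction}

This paper is about the existence of a count vector $X=(X_1,\dots,X_n)\in\mathbb{N}_0^n$ such that
\begin{equation}\label{model}
\E[X_i\mid X_j,\ j\neq i]=b_i+\sum_{j\neq i}a_{ij}X_j,\qquad i=1,\dots,n,
\end{equation}
where $A=(a_{ij})$ is a given non-negative matrix with zero diagonal. A random vector satisfying \eqref{model} is called a solution. For real-valued data, the Gaussian conditional autoregression of \cite{besag1974} is a solution. For counts, conditional Poisson and integer autoregressive models with this mean structure have been proposed by \cite{glaser2022} and \cite{karlis2024}, among others. A conditional specification need not correspond to any joint distribution \citep{arnold2001}, and the survey of \cite{silbernagel2026} lists existence among the unresolved issues for multilateral count models.

\cite{lusun2025} prove that the compound autoregressive and random coefficient specifications have very few solutions, and they recommend imposing only \eqref{model}. They derive necessary conditions on $A$ in all dimensions, and prove existence for $n=2$ when both slopes are below one. For $n\geq3$, their examples with positive coefficients come from conjugate priors \citep{diaconis1979}. In these examples every site gives the same weight to all the other sites, so there is no spatial structure. They ask whether there are solutions with less constrained coefficients. The answer determines whether \eqref{model} can serve as a model for spatial counts.

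We answer this question, and we determine how large the counts have to be. Our results are the following.

\noindent $i)$ Every matrix $A$ that satisfies the second-order necessary conditions has bounded count solutions, for all sufficiently large intercepts. If $A$ is symmetric with row sums at most $\lambda<1$, it is enough that the means exceed $C_\lambda n^32^n$ (Theorem \ref{upper}).

\noindent $ii)$ The rate $2^n$ is exact. For almost every dense symmetric matrix, a non-constant count solution with finite moments has a mean larger than $2^{n-8}n^{-1/4}-1$. The base $2$ is unchanged if only third moments are finite (Theorems \ref{lower} and \ref{third}, Corollary \ref{dense}).

\noindent $iii)$ An exponential lower bound holds for \emph{every} dense matrix that is not of the product form $a_{ij}=u_iw_j$, and for \emph{every} rook or queen model on a square lattice. On a $12\times12$ lattice, a non-constant count solution with finite moments has a mean larger than $10^{14}$ (Corollary \ref{lattice}).

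Linear regressions have long been known to restrict a distribution. \cite{hardin1982} obtains spherical symmetry when the regressions between all linear combinations are linear. Fields with linear site-by-site regressions go back to the harnesses of \cite{hammersley1967}, and \cite{bryc2001} studies stationary sequences of this kind with quadratic conditional variances. The earlier result closest to our lower bound is that of \cite{brycplucinska1985} [see also \cite{bryc1995}]: under a non-degeneracy condition, an infinite sequence with linear regressions and constant conditional variances is Gaussian. We borrow from this work the idea of computing a mixed moment in two ways, within an induction on the set of conditioning variables. Our setting has finitely many variables and no hypothesis on conditional variances, and what matters is the rate. The main new step, Lemma \ref{amplify}, shows that each additional site \emph{multiplies} the number of constrained moments by at least $3/2$, and generically by almost $2$. The construction in $i)$ reverses this mechanism, and halves the number of matched moments each time a site is added.

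Section 2 sets up the notation and gives some models that do have small solutions. Section 3 proves the lower bounds, and Section 4 constructs solutions. Section 5 combines the two, and Section 6 concludes. The longer proofs are collected in the Appendix.

\section{Preliminaries: admissible matrices and elliptical moments}

Let $n\geq2$. If a solution has a finite, non-singular covariance matrix $\Omega$, then $(I-A)\Omega$ is diagonal with positive diagonal entries $1/\pi_i$ [see the proof of Theorem 9 in \cite{lusun2025}]. Hence
\begin{equation}\label{Q}
Q:=\operatorname{diag}(\pi)(I-A)\quad\text{is symmetric and positive definite.}
\end{equation}
Equivalently, $\pi_ia_{ij}=\pi_ja_{ji}$ and the spectral radius of $A$ is less than one. The graph of $A$ joins $i$ and $j$ when $a_{ij}>0$, and a set of sites is identified with the subgraph it induces. We call $A$ \emph{admissible} if this graph is connected and \eqref{Q} holds for some positive vector $\pi$. From now on $A$ is admissible, unless stated otherwise. Every solution then has mean $\mu=(I-A)^{-1}b$.

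For a set of sites $U$, let $A_U$ and $Q_U$ be the principal submatrices, and put
$$
Y^U=X_U-\E[X_U\mid X_{U^c}],\qquad \Sigma^U=Q_U^{-1},\qquad \rho^U_{ij}=\frac{\Sigma^U_{ij}}{(\Sigma^U_{ii}\Sigma^U_{jj})^{1/2}}.
$$
Let $G^U$ be a centered Gaussian vector with covariance $\Sigma^U$. Since $\Sigma^U=\sum_{t\geq0}A_U^t\operatorname{diag}(\pi_U)^{-1}$, all the entries of $\Sigma^U$ are positive when $U$ is connected.

\begin{lm}\label{conditioning}
Let $X$ be a real-valued solution.

\noindent $i)$ For almost every value of $X_{U^c}$, the conditional distribution of $Y^U$ satisfies
$$\E[(Q_UY^U)_i\mid Y^U_j,\ j\neq i]=0,\qquad i\in U.$$

\noindent $ii)$ For distinct $i,j\in U$, we have $Y_j^{U\setminus i}=Y^U_j-(\Sigma^U_{ij}/\Sigma^U_{ii})Y^U_i$. The same linear map sends $G^U$ to a copy of $G^{U\setminus i}$.
\end{lm}
\begin{proof}
Taking expectations given $X_{U^c}$ in \eqref{model} yields
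$$\E[X_U\mid X_{U^c}]=(I-A_U)^{-1}(b_U+A_{U,U^c}X_{U^c}).$$
Subtracting gives $i)$. This affine function is the same for all solutions, including the Gaussian one with mean $\mu$ and covariance $Q^{-1}$. Thus $ii)$ is the usual updating formula for Gaussian regressions.
\end{proof}

\begin{df}
A pair $(Y_1,Y_2)$ is \emph{elliptical of order $k$}, relative to a centered non-singular Gaussian pair $(G_1,G_2)$, if it has finite moments of order $k$ and, for each $d\leq k$, there is a number $w_d$ such that
$$
\E[P(Y_1,Y_2)]=w_d\,\E[P(G_1,G_2)]
$$
for all homogeneous polynomials $P$ of degree $d$.
\end{df}

In particular, the moments of odd order $d\leq k$ vanish. The next lemma links this notion to counts. Its proof is the annihilating polynomial argument that is standard for quadrature formulas and spherical designs \citep{delsarte1977}.

\begin{lm}\label{support}
If $(Y_1,Y_2)$ is elliptical of order $k$ and $Y_1$ is not almost surely zero, then the support of $Y_1$ contains at least $(k-1)/4$ negative points. If moreover $Y_1=X_1-\mu_1$ for a count variable $X_1$ with mean $\mu_1$, then $\mu_1>(k-1)/4-1$.
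\end{lm}
\begin{proof}
Replacing $Y_2$ by a linear combination of $Y_1$ and $Y_2$, we may assume that the moments of order at most $k$ are rotation invariant. Then $Y_1$ has the same first $k$ moments as $\xi=(Y_1^2+Y_2^2)^{1/2}\cos\Theta$, where $\Theta$ is an independent uniform angle. The variable $\xi$ is symmetric, is not almost surely zero, and has no atom other than $0$.

Suppose that the negative support points are $-y_1,\dots,-y_\nu$, with $4\nu+2\leq k$. Let $P(y)=\prod_t(y^2-y_t^2)^2$. Then $Y_1P(Y_1)\geq0$ and $\E[Y_1P(Y_1)]=\E[\xi P(\xi)]=0$, so $Y_1P(Y_1)=0$ almost surely. This gives $\E[\xi^2P(\xi)]=\E[Y_1^2P(Y_1)]=0$, which is impossible. Finally, fewer than $\mu_1+1$ non-negative integers lie below $\mu_1$.
\end{proof}

Some models have small count solutions in every dimension, and a lower bound has to exclude them.

\begin{exm}[Product form]\label{product}
Let the $X_i$ be independent Poisson with parameters $\lambda_iW$ given $W$, where $W$ is gamma with shape $\alpha$ and rate $\beta$. Then \eqref{model} holds with $a_{ij}=u_i$ and $b_i=\alpha u_i$, where $u_i=\lambda_i/(\beta+\sum_{j\neq i}\lambda_j)$. The means tend to zero with $\alpha$. Multiplying the coordinates by positive integers produces coefficients of the form $a_{ij}=u_iw_j$.
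\end{exm}

\begin{exm}[Paths and cycles]\label{path}
The values of a Poisson process at $n$ increasing times solve a model whose graph is a path. The ferromagnetic Ising model on a cycle, with no external field, satisfies $\E[\sigma_i\mid\sigma_j,\ j\neq i]=\frac12\tanh(2\beta)(\sigma_{i-1}+\sigma_{i+1})$. So $X_i=(1+\sigma_i)/2$ is a binary solution.
\end{exm}

\begin{df}
A \emph{core} is a set $\Gamma$ of at least three sites that is $2$-connected (it stays connected when any one site is removed), and on which $A$ cannot be written as $a_{ij}=u_iw_j$, $i\neq j$. A set of sites $S$ is \emph{peripheral} if its complement $H$ is connected, contains a core, and contains a neighbor of every site of $S$.
\end{df}

On a connected set, the product form forces all the $u_i$ and $w_j$ to be non-zero, so that all sites are adjacent. Thus every $2$-connected set that is not a clique is a core, whatever the weights. A square of the rook lattice is an example.

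We say that $A$ is \emph{generic} for $S$ if $\rho_{ij}^{H\cup T}\neq\rho_{il}^{H\cup T}$ for all $T\subset S$ and all distinct $i,j,l\in T$. For a given graph and a given $\pi$, this holds for Lebesgue almost all admissible weights. Indeed, the difference of the squares of these correlations is a rational function of the edge weights. It is not identically zero, as one sees by keeping only the weights along a path from $i$ to $j$ through $H$.

\section{Lower bounds on the size of the solutions}

\subsection{The main results}

\begin{thm}\label{lower}
Let $S$ be a peripheral set of $m\geq2$ sites. Put
$$
K=\begin{cases}2^{m-2}(m-1)^{-1/4}&\text{if $A$ is generic for $S$,}\\ (3/2)^{m-2}&\text{otherwise.}\end{cases}
$$
Let $X$ be a non-constant real-valued solution of \eqref{model} with finite moments of all orders. Then for all distinct $i,j\in S$, the pair $(X_i-\mu_i,X_j-\mu_j)$ is elliptical of some order $k\geq K+2$. Hence $X_i$ has more than $K/4$ support points below its mean, and if $X$ is a count vector,
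$$
\E[X_i]>K/4-1,\qquad\forall i\in S.
$$
\end{thm}

For counts, the high moments used in this theorem are essentially automatic.

\begin{thm}\label{third}
Let $S$ be a peripheral set of $m\geq2$ sites, and let the spectral radius of $A$ be at most $\lambda<1$. Let $\theta=3/2$ or, if $A$ is generic for $S$, let $\theta$ be any number in $[3/2,2)$. There is a constant $c>0$, depending only on $\lambda$ and $\theta$, such that every non-constant count solution with finite third moments satisfies
$$
\E[X_i]>c\,\theta^m-1,\qquad\forall i\in S.
$$
\end{thm}

Neither bound depends on the intercepts, which may vary from site to site. Neither bound weakens when the coefficients $a_{ij}$ are small.

\subsection{The induction on the number of sites}

We first condition on all but a few sites of $S$, and then release the sites one at a time. The core starts the induction.

\begin{lm}\label{base}
Let $S$ be peripheral, $T\subset S$ and $U=H\cup T$. Let $X$ be a solution with finite third moments. Given $X_{U^c}$, the covariance matrix of $Y^U$ is a multiple of $\Sigma^U$, and for distinct $i,j\in T$ the pair $(Y^U_i,Y^U_j)$ is elliptical of order $3$ relative to $(G^U_i,G^U_j)$.
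\end{lm}
\begin{proof}
See Appendix \ref{proofbase}.
\end{proof}

The next lemma describes what is gained when one site is released.

\begin{lm}\label{amplify}
Let $T$ be a finite set with $|T|\geq3$. Let $(G_i)_{i\in T}$ be a centered non-singular Gaussian vector with unit variances and correlations $\rho_{ij}>0$. Suppose that for each $i$, the numbers $\rho_{ij}$, $j\neq i$, take at least $r\geq1$ distinct values. Let $k\geq3$, and let $(Y_i)_{i\in T}$ be such that for all distinct $i,j,l$, given $Y_i$, the pair
$$(Y_j-\rho_{ij}Y_i,\ Y_l-\rho_{il}Y_i)$$
is almost surely elliptical of order $k$ relative to $(G_j-\rho_{ij}G_i,\,G_l-\rho_{il}G_i)$. If $k'$ is an integer with
\begin{equation}\label{kprime}
k'\leq 2k-2-\Big\lfloor\frac{k-2}{2r}\Big\rfloor
\end{equation}
and $Y$ has finite moments of order $k'$, then each pair $(Y_i,Y_j)$ is elliptical of order $k'$ relative to $(G_i,G_j)$.
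\end{lm}
\begin{proof}
See Appendix \ref{proofamplify}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $\mathcal{E}(u,k)$ be the following statement: for every $T\subset S$ with $|T|=u$ and all distinct $i,j\in T$, writing $U=H\cup T$, the pair $(Y_i^U,Y_j^U)$ is almost surely elliptical of order $k$ given $X_{U^c}$, relative to $(G^U_i,G^U_j)$. By Lemma \ref{base}, $\mathcal{E}(u,3)$ holds for every $u\geq2$.

Let $u\geq3$ and assume $\mathcal{E}(u-1,k)$. Take $|T|=u$, fix the value of $X_{U^c}$, and divide $Y^U_i$ and $G^U_i$ by $(\Sigma_{ii}^U)^{1/2}$. The set $U$ is connected, so $\rho^U_{ij}>0$. Conditioning further on $Y_i^U$ amounts to replacing $T$ by $T\setminus i$. By Lemma \ref{conditioning}, the hypotheses of Lemma \ref{amplify} hold with $r=1$, and with $r=u-1$ if $A$ is generic. Thus $\mathcal{E}(u,k')$ holds with $k'$ equal to the right-hand side of \eqref{kprime}, and
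$$
k'-2\geq\Big(2-\frac1{2r}\Big)(k-2).
$$
Starting from $\mathcal{E}(2,3)$, we obtain $\mathcal{E}(m,k)$ with $k-2\geq(3/2)^{m-2}$. In the generic case,
$$
k-2\geq2^{m-2}\prod_{r=2}^{m-1}\Big(1-\frac1{4r}\Big)\geq2^{m-2}\prod_{r=2}^{m-1}\Big(1-\frac1r\Big)^{1/4}=2^{m-2}(m-1)^{-1/4}.
$$
For $u=m$ there is no conditioning left. By Lemma \ref{base}, the covariance matrix of $X$ is a multiple of $Q^{-1}$. As $X$ is not constant, no coordinate is constant, and Lemma \ref{support} applies.
\end{proof}

For Theorem \ref{third}, the moments required at each step have to be produced along the way. Deriving integrability from conditional moments through a tail inequality is a known device [see \cite{bryc1995}]. Here non-negativity takes the place of a hypothesis on conditional variances.

\begin{lm}\label{tails}
For each $\delta\in(0,1/6]$ there is $\rho_0>0$ with the following property. Let $0<\rho\leq\rho_0$, let $q\geq3$ be odd, and let $Y_1,Y_2$ be integrable and bounded from below. Suppose that the first and the $q$-th conditional moments of $Y_1-\rho Y_2$ given $Y_2$, and of $Y_2-\rho Y_1$ given $Y_1$, exist and vanish. Then $Y_1$ and $Y_2$ have finite moments of all orders less than $(2-\delta)q$.
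\end{lm}
\begin{proof}
See Appendix \ref{prooftails}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{third}]
Take $\delta=\min\{1/6,(2-\theta)/2\}$ and the corresponding $\rho_0$. The matrix $g=(I-A_U)^{-1}$ has diagonal entries at least one. It is diagonally similar to a symmetric matrix of norm at most $(1-\lambda)^{-1}$. Therefore
$$
\sum_{j\in U}(\rho^U_{ij})^2=\sum_{j\in U}\frac{g_{ij}g_{ji}}{g_{ii}g_{jj}}\leq(g^2)_{ii}\leq(1-\lambda)^{-2}.
$$
So there is $u_0=u_0(\lambda,\theta)\geq2$ such that, if $|T|>u_0$, every $i\in T$ has a partner $j\in T\setminus i$ with $\rho^U_{ij}\leq\rho_0$. If $m\leq u_0$, the theorem is trivial for $c$ small. Otherwise we start from $\mathcal{E}(u_0,3)$.

Let $u>u_0$, assume $\mathcal{E}(u-1,k)$, and let $q$ be the largest odd integer not exceeding $k$. Given $X_{U^c}$, apply Lemma \ref{tails} to the standardized variables at $i$ and at its partner. They are bounded from below because $X$ is non-negative. It follows that each $Y^U_i$, $i\in T$, has finite conditional moments of all orders less than $(2-\delta)q$. By Lemma \ref{amplify}, $\mathcal{E}(u,k')$ holds for every integer $k'<(2-\delta)q$ that satisfies \eqref{kprime}.

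For $r=1$, the right-hand side of \eqref{kprime} is at most $(3q+1)/2<11q/6\leq(2-\delta)q$. Hence $k-2$ is again multiplied by at least $3/2$ at each step. If $A$ is generic, we may take $r=u-1$. Both upper bounds on $k'$ then exceed $\theta k+1$ once $u$ and $k$ are larger than a constant depending on $\theta$, and this happens after a bounded number of steps. In either case $\mathcal{E}(m,k)$ holds with $k-1\geq4c\,\theta^m$, and Lemma \ref{support} completes the proof.
\end{proof}

\section{Construction of solutions}

\subsection{The bivariate case}

Theorem 7 of \cite{lusun2025} states that for $n=2$ there is a bounded count solution whenever $0<a_{12},a_{21}<1$ and $b_1,b_2>0$. They leave open the case in which only the product of the slopes is less than one. This case reduces to theirs by a change of scale.

\begin{rem}
Let $a_{12},a_{21},b_1,b_2>0$ and $a_{12}a_{21}<1$. Choose positive integers with $a_{12}<v_1/v_2<1/a_{21}$. The model with slopes $a_{ij}v_j/v_i<1$ and intercepts $b_i/v_i$ has a bounded count solution $X'$. Then $(v_1X'_1,v_2X'_2)$ solves \eqref{model}.
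\end{rem}

By Theorem \ref{lower}, no such statement for arbitrary positive intercepts can hold in high dimensions.

\subsection{The higher-dimensional case}

\begin{thm}\label{upper}
Let $\lambda<1$ and $\kappa\geq1$. There is a constant $C_0=C_0(\lambda,\kappa)$ with the following property. Let $A$ be admissible, with $\sum_ja_{ij}\leq\lambda$ and $1\leq\pi_i\leq\kappa$ for all $i$, and put
$$
R=C_0\,n^3\,2^n.
$$
If $\mu=(I-A)^{-1}b$ satisfies $\mu_i\geq R$ for all $i$, then \eqref{model} has a count solution whose support is exactly $\{x\in\mathbb{Z}^n:\ |x_i-\mu_i|\leq R,\ i=1,\dots,n\}$. This applies in particular if $b_i\geq R$ for all $i$.
\end{thm}
\begin{proof}
See Appendix \ref{proofupper}.
\end{proof}

A Gaussian density restricted to this box satisfies \eqref{model} up to an exponentially small error. The difficulty is to remove the error in all $n$ equations at once while keeping the probabilities positive. We build the marginal distributions on sets of $f=1,2,\dots,n$ sites in turn. On $f$ sites, we require each variable to have exactly Gaussian conditional moments up to order $2^{n-f}$, given the other $f-1$. Two such requirements interact through mixed moments of order at most $2\cdot2^{n-f}$, and these were fixed at the previous stage. So the requirements are consistent, and for $f=n$ they reduce to \eqref{model}.

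\begin{ro}\label{iff}
Let $A$ be an irreducible non-negative matrix with zero diagonal. Model \eqref{model} has, for some $b$, a count solution with finite non-singular covariance matrix if and only if $A$ is admissible. In that case it has a bounded one whenever all the $b_i$ are large enough.
\end{ro}
\begin{proof}
Necessity is \eqref{Q}. If $A$ is admissible, a rational approximation of its Perron vector gives positive integers $v_i$ and $\lambda<1$ with $Av\leq\lambda v$. Apply Theorem \ref{upper} to the slopes $a_{ij}v_j/v_i$, which are symmetrized by $\pi_iv_i^2$, and to the intercepts $b_i/v_i$. Then multiply the $i$-th coordinate by $v_i$.
\end{proof}

\section{The compatibility threshold}

Let $M_3(A)$ be the infimum of $\max_i\E[X_i]$ over all intercepts and all non-constant count solutions with finite third moments. Let $M_\infty(A)\geq M_3(A)$ be the same infimum over solutions with finite moments of all orders.

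\subsection{Dense matrices}

\begin{ro}\label{dense}
Fix $\lambda<1$ and $n\geq6$. Consider the symmetric matrices $A$ with positive off-diagonal entries and row sums at most $\lambda$.

\noindent $i)$ For almost every such $A$ and every $\theta\in[3/2,2)$,
$$
2^{n-8}n^{-1/4}-1\leq M_\infty(A)\leq C_\lambda\,n^3\,2^n,\qquad M_3(A)\geq c_{\lambda,\theta}\,\theta^n-1.
$$

\noindent $ii)$ For every such $A$ that is not of product form,
$$M_\infty(A)\geq\tfrac14(3/2)^{n-6}-1,\qquad M_3(A)\geq c_\lambda(3/2)^n-1.$$
\end{ro}
\begin{proof}
If $A$ is of product form on every set of four sites, then $u_i=(a_{ij}a_{il}/a_{jl})^{1/2}$ does not depend on the choice of distinct $j,l\neq i$, and $a_{ij}=u_iu_j$. So a matrix that is not of product form has a core of four sites, and the remaining $m=n-4$ sites are peripheral. Almost every matrix is of this kind and is generic. Now apply Theorems \ref{lower} and \ref{third}, and Theorem \ref{upper} with $\mu_i=R$.
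\end{proof}

Thus $\log_2M_\infty(A)=n+O(\log n)$ and $\log_2M_3(A)=n+o(n)$ for almost every $A$. By Example \ref{product}, the exception in $ii)$ cannot be dropped.

\subsection{Spatial lattices}

\begin{ro}\label{lattice}
Let $A$ be any admissible matrix whose graph is the $L\times L$ lattice with rook or queen neighborhoods, where $L\geq3$ and $n=L^2$. Put $m=2\lfloor L/3\rfloor(L-1)-2$. Then
$$
M_\infty(A)\geq\tfrac14(3/2)^{m-2}-1.
$$
If $A$ satisfies the bounds of Theorem \ref{upper}, then
$$
c_\lambda(3/2)^m-1\leq M_3(A)\leq M_\infty(A)\leq C_0\,n^3\,2^n.
$$
\end{ro}
\begin{proof}
Let $H$ consist of the second row, the columns $2,5,\dots,3\lfloor L/3\rfloor-1$, all columns beyond $3\lfloor L/3\rfloor$, and the first three sites of the first row. This set is connected, and each of the $m$ other sites has a horizontal neighbor in it. It contains a $2\times3$ rectangle, which is $2$-connected and is not a clique. So its complement is peripheral, and Theorems \ref{lower}--\ref{upper} apply.
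\end{proof}

The first bound exceeds $10^7$ for $L=9$ and $10^{14}$ for $L=12$. It exceeds $10^{38}$ for $L=20$, the size of the classical yeast cell data discussed by \cite{silbernagel2026}.

\begin{rem}
Irregular maps behave in the same way. A connected graph with minimum degree at least three has a spanning tree with at least $n/4+2$ leaves \citep{kleitman1991}. If the graph has a core $\Gamma$, the leaves outside $\Gamma$ form a peripheral set. Theorems \ref{lower} and \ref{third} then hold with $m\geq n/4+2-|\Gamma|$.
\end{rem}

\section{Conclusion}

We have shown that integer values place no restriction on the slopes of a linear conditional expectation model, beyond the second-order conditions. They place a severe restriction on the means. For almost every dense model the threshold is $2^n$ up to polynomial factors, and on square lattices it is exponential in the number of sites.

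For spatial count data, this means that dropping the distributional assumptions does not restore compatibility. On a lattice of realistic size, with realistic means, no non-constant count distribution with finite moments has linear conditional expectations with positive rook or queen weights. Least squares and pseudo-likelihood fits of \eqref{model} may still be useful, but they estimate a linear approximation of the conditional expectations.

Two questions are not settled here. We have not found the exact base of the exponential for lattices, where our bounds are $(3/2)^{2n/3-O(\sqrt n)}$ and $2^{n+O(\log n)}$. Our lower bounds also say nothing about solutions with infinite third moments.

\begin{thebibliography}{99}
\bibitem[Arnold et~al.(2001)]{arnold2001} Arnold, B.~C., Castillo, E., and Sarabia, J.~M. (2001). Conditionally specified distributions: an introduction. \emph{Statistical Science}, 16:249--274.
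\bibitem[Besag(1974)]{besag1974} Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. \emph{Journal of the Royal Statistical Society, Series B}, 36:192--225.
\bibitem[Bryc(1995)]{bryc1995} Bryc, W. (1995). \emph{The Normal Distribution: Characterizations with Applications}. Lecture Notes in Statistics 100. Springer.
\bibitem[Bryc(2001)]{bryc2001} Bryc, W. (2001). Stationary random fields with linear regressions. \emph{Annals of Probability}, 29:504--519.
\bibitem[Bryc and Pluci\'nska(1985)]{brycplucinska1985} Bryc, W. and Pluci\'nska, A. (1985). A characterization of infinite Gaussian sequences by conditional moments. \emph{Sankhy\=a, Series A}, 47:166--173.
\bibitem[Delsarte et~al.(1977)]{delsarte1977} Delsarte, P., Goethals, J.~M., and Seidel, J.~J. (1977). Spherical codes and designs. \emph{Geometriae Dedicata}, 6:363--388.
\bibitem[Diaconis and Ylvisaker(1979)]{diaconis1979} Diaconis, P. and Ylvisaker, D. (1979). Conjugate priors for exponential families. \emph{Annals of Statistics}, 7:269--281.
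\bibitem[Glaser et~al.(2022)]{glaser2022} Glaser, S., Jung, R.~C., and Schweikert, K. (2022). Spatial panel count data: modeling and forecasting of urban crimes. \emph{Journal of Spatial Econometrics}, 3.
\bibitem[Hammersley(1967)]{hammersley1967} Hammersley, J.~M. (1967). Harnesses. In \emph{Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability}, volume 3, pages 89--117.
\bibitem[Hardin(1982)]{hardin1982} Hardin, C.~D. (1982). On the linearity of regression. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 61:293--302.
\bibitem[Karlis et~al.(2024)]{karlis2024} Karlis, D., Chutoo, A., Mamode Khan, N., and Jowaheer, V. (2024). The multilateral spatial integer-valued process of order 1. \emph{Statistica Neerlandica}, 78:4--24.
\bibitem[Kleitman and West(1991)]{kleitman1991} Kleitman, D.~J. and West, D.~B. (1991). Spanning trees with many leaves. \emph{SIAM Journal on Discrete Mathematics}, 4:99--106.
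\bibitem[Lu and Sun(2025)]{lusun2025} Lu, Y. and Sun, W. (2025). Linear type conditional specifications for multivariate count variables. arXiv preprint.
\bibitem[Silbernagel and Wei\ss{}(2026)]{silbernagel2026} Silbernagel, A. and Wei\ss, C.~H. (2026). INARMA models for count random fields -- a survey. arXiv:2605.26888.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{base}}\label{proofbase}

Fix the value of $X_{U^c}$, drop the superscript $U$, and put $\eta=Q_UY$, so that $Y=\Sigma\eta$. The set $U$ is connected, so all the entries of $\Sigma$ are positive. We have $\E[Y]=0$. By Lemma \ref{conditioning}, $\eta_i$ is orthogonal to every polynomial of degree at most two in the variables $Y_j$, $j\neq i$.

\paragraph{Second moments.} Let $\tau_i=\E[\eta_iY_i]$. Expanding either factor gives $\E[\eta_i\eta_j]=Q_{ij}\tau_i=Q_{ij}\tau_j$. By connectedness, the $\tau_i$ have a common value $\tau$. Hence $\E[\eta Y^\top]=\tau I$ and $\E[YY^\top]=\tau\Sigma$.

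\paragraph{A formula for the third moments.} For $i\neq l$, let $c_l(i)=\E[\eta_iY_iY_l]$. For $i,j\neq l$, the same computation gives $\E[\eta_i\eta_jY_l]=Q_{ij}c_l(i)=Q_{ij}c_l(j)$. So $c_l(\cdot)$ is constant on each connected component of $U\setminus l$. Writing $Y_i=\sum_p\Sigma_{ip}\eta_p$, we get
\begin{equation}\label{thirdmoment}
\E[Y_iY_jY_l]=\Sigma_{ij}c_l(j)+\Sigma_{il}c_j(l),\qquad\forall i,\ \forall j\neq l.
\end{equation}

\paragraph{The block containing the core.} Let $B$ be the maximal $2$-connected subset of $U$ that contains the core. By maximality, each component of $U\setminus B$ is adjacent to exactly one site of $B$. For $l\in B$, the function $c_l(\cdot)$ has a constant value $c_l$ on $B\setminus l$. Exchanging $i$ and $j$ in \eqref{thirdmoment} gives
$$
c_i\Sigma_{jl}=c_j\Sigma_{il}\qquad\text{for distinct }i,j,l\in B.
$$
Suppose that one of the $c_i$ is non-zero. Then all of them are, and $\Sigma_{ij}/(c_ic_j)$ has the same value $\omega\neq0$ for all distinct $i,j\in B$. So the $B\times B$ block of $\Sigma$ equals $D+\omega cc^\top$, with $D$ diagonal. Its inverse $P$ is a Schur complement of $Q_U$. Since each component of $U\setminus B$ is attached at a single site, $P_{ij}=Q_{ij}$ for $i\neq j$. The off-diagonal entries of $P(D+\omega cc^\top)=I$ read
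\begin{equation}\label{rankone}
Q_{ij}D_{jj}=-\omega\,(Pc)_i\,c_j,\qquad i\neq j\in B.
\end{equation}
At most one $D_{jj}$ vanishes, since $D+\omega cc^\top$ is invertible. If $D_{jj}=0$, then \eqref{rankone} gives $(Pc)_i=0$ for all $i\neq j$, and then $Q_{il}=0$ for all distinct $i,l\in B\setminus j$. This is impossible because $B\setminus j$ is connected. So no $D_{jj}$ vanishes, and \eqref{rankone} shows that $a_{ij}=-Q_{ij}/\pi_i$ is of product form on $B$. This contradicts the definition of a core. Hence $c_l=0$ for all $l\in B$.

\paragraph{The sites of $T$.} Let $z\in T$. As $S$ is peripheral, $U\setminus z$ is connected and $c_z(\cdot)$ is constant. If $z\in B$, the constant is zero. Otherwise, let $o\in B$ be the site at which the component of $z$ is attached, and take $i\in B\setminus o$. Then $c_i(z)=c_i(o)=0$ and $c_o(i)=0$. Two applications of \eqref{thirdmoment} give
$$
0=\E[Y_zY_iY_o]=\E[Y_oY_iY_z]=\Sigma_{oi}c_z(i).
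$$
Thus $c_z(\cdot)=0$ in both cases. For distinct $y,z\in T$, eq.\eqref{thirdmoment} now yields $\E[Y_y^2Y_z]=\E[Y_yY_z^2]=0$. Finally, $\E[Y_iY_z^2]=\Sigma_{iz}\E[\eta_zY_z^2]$ for every $i$. Taking $i=y$ shows that $\E[\eta_zY_z^2]=0$, and taking $i=z$ gives $\E[Y_z^3]=0$. Likewise $\E[Y_y^3]=0$. \qed

\subsection{Proof of Lemma \ref{amplify}}\label{proofamplify}

Fix a degree $d$ with $1\leq d\leq k'$. If $d<k$, replace $k$ by $d$, which only weakens the ellipticity hypothesis. Put
$$
s=d-k\geq0,\qquad e=2k-d=d-2s\geq1.
$$
Whether or not $k$ was replaced, we have
\begin{equation}\label{count}
r(e-1)>\frac{k-2}{2}.
\end{equation}
This follows from \eqref{kprime} if $k$ was not replaced, and from $e=k=d$ if it was. All congruences below are modulo $2$. For a polynomial $W$, write $(\Pi_iW)(x)=\E[W(G)\mid G_i=x]$.

\paragraph{Step 1: one linear functional for each site.} Fix $i$. For even $t\leq k$, the conditional proportionality factor of degree $t$ equals
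$$
w_t(Y_i)=\frac{\E[(Y_j-\rho_{ij}Y_i)^t\mid Y_i]}{\E[(G_j-\rho_{ij}G_i)^t]}.
$$
It does not depend on $j$, because any two sites other than $i$ form an elliptical pair. On the span of the monomials $x^a$ with $s\leq a\leq d$ and $a\equiv d$, define a linear functional by
$$
\ell_i(x^a)=\E[Y_i^a\,w_{d-a}(Y_i)].
$$
Let $W(x_i,x_j,x_l)$ be homogeneous of degree $d$ and divisible by $x_i^s$. Then $W=\sum_{t\leq k}x_i^{d-t}W_t$, where $W_t$ is homogeneous of degree $t$ in $x_j-\rho_{ij}x_i$ and $x_l-\rho_{il}x_i$. Conditioning on $Y_i$, and noting that odd $t$ contribute nothing, we obtain
\begin{equation}\label{functional}
\E[W(Y)]=\ell_i(\Pi_iW).
\end{equation}

Now let $W=x_i^ax_j^b$ with
\begin{equation}\label{range}
a,b\geq s,\qquad a+b\leq d,\qquad a+b\equiv d.
\end{equation}
Choose a third site $l$, and let $\zeta$ be the linear form with $\zeta(G)=G_l-\E[G_l\mid G_i,G_j]$. The polynomial $W\zeta^{d-a-b}/\E[\zeta(G)^{d-a-b}]$ is homogeneous of degree $d$ and is divisible by both $x_i^s$ and $x_j^s$. It has the same images as $W$ under $\Pi_i$ and $\Pi_j$, since $\zeta(G)$ is independent of $(G_i,G_j)$. Applying \eqref{functional} at $i$ and at $j$ gives
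\begin{equation}\label{twoways}
\ell_i(\Pi_iW)=\ell_j(\Pi_jW).
\end{equation}
By linearity, \eqref{twoways} holds on the span of the monomials \eqref{range}.

\paragraph{Step 2: the functionals satisfy the Gaussian recursion.} We claim that
\begin{equation}\label{recursion}
\ell_i(x^{a+2})=(a+1)\,\ell_i(x^a),\qquad s\leq a\leq d-2,\quad a\equiv d.
\end{equation}
There is nothing to prove if $k=1$. So let $k\geq2$, in which case $e\geq2$ by \eqref{count}. On the span of $x^{k-2},x^{k-4},\dots$, define
$$
\Lambda(P)=\ell_i\Big(\Big(x-\frac{\mathrm{d}}{\mathrm{d}x}\Big)\big(x^{s+1}P\big)\Big).
$$
The claim is that $\Lambda=0$.

Fix $j\neq i$, and write $x=x_i$, $y=x_j$ and $\rho=\rho_{ij}$. For $\alpha,\beta\geq0$ with $\alpha+\beta\leq e-2$ and $\alpha+\beta\equiv e$, let
$$
V=x^{s+1+\alpha}y^{s+\beta},\qquad W=(x-\rho y)V-(1-\rho^2)\,\partial_xV.
$$
All the monomials of $W$ satisfy \eqref{range}. If $\varphi$ is the density of $(G_i,G_j)$, then $W\varphi=-(1-\rho^2)\partial_x(V\varphi)$. Integrating this identity in $x$, or in $y$, gives
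$$
\Pi_jW=0,\qquad\Pi_iW=(1-\rho^2)\Big(x-\frac{\mathrm{d}}{\mathrm{d}x}\Big)\Pi_iV.
$$
Let $N$ be standard normal, and let $H_t(x;v)=\E[(x+\sqrt vN)^t]$. These are polynomials in $(x,v)$, and
\begin{equation}\label{hermite}
H_{t+1}=xH_t+tvH_{t-1},\qquad\partial_vH_t=\tbinom t2H_{t-2},\qquad H_t(x;0)=x^t.
\end{equation}
With $v_j=\rho^{-2}-1>0$, we have $\Pi_iV=\rho^{s+\beta}x^{s+1+\alpha}H_{s+\beta}(x;v_j)$. Thus \eqref{twoways} gives the case $t\geq s$ of
\begin{equation}\label{vanish}
\Lambda\big(x^\alpha H_t(x;v_j)\big)=0\quad\text{whenever }\ \alpha,t\geq0,\ \ \alpha+|t-s|\leq e-2,\ \ \alpha+t\equiv k.
\end{equation}
The case $t<s$ follows by downward induction on $t$. Indeed, by \eqref{hermite},
$$(t+1)v_j\,x^\alpha H_t=x^\alpha H_{t+2}-x^{\alpha+1}H_{t+1},$$
and both terms on the right satisfy the constraints in \eqref{vanish}.

Consider $\Phi(v)=\Lambda(H_{k-2}(\cdot\,;v))$. It is a polynomial of degree at most $(k-2)/2$, and it does not depend on $j$. By \eqref{hermite}, its $u$-th derivative is a non-zero multiple of $\Lambda(H_{k-2-2u}(\cdot\,;v))$ if $2u\leq k-2$, and is zero otherwise. For $0\leq u\leq e-2$ we have $|k-2-2u-s|=|e-2-2u|\leq e-2$. So by \eqref{vanish}, $\Phi$ has a zero of multiplicity at least $e-1$ at each $v_j$. There are at least $r$ distinct values $v_j$, and \eqref{count} forces $\Phi=0$. Evaluating the derivatives of $\Phi$ at $v=0$ gives $\Lambda=0$. This proves \eqref{recursion}.

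\paragraph{Step 3: conclusion.} The positive numbers $\E|N|^a$ also satisfy \eqref{recursion}. Hence there is a constant $c_i$ such that $\ell_i(x^a)=c_i\E|N|^a=c_i\E[N^a\sgn(N)^d]$ on the domain of $\ell_i$. By \eqref{functional},
\begin{equation}\label{final}
\E[Y_i^aY_j^b]=c_i\,\E[G_i^aG_j^b\sgn(G_i)^d],\qquad a+b=d,\quad a\geq s.
\end{equation}
Since $d>2s$, every monomial of degree $d$ in $(Y_i,Y_j)$ is covered by \eqref{final} or by its analogue at $j$.

If $d=2t$, then $(Y_iY_j)^t$ is covered by both. Moreover $\E[(G_iG_j)^t]>0$ by Wick's formula, because $\rho_{ij}>0$. So $c_i=c_j$, and the moments of degree $d$ are proportional to the Gaussian ones.

If $d=2t+1$, then $Y_i^{t+1}Y_j^t$ and $Y_i^tY_j^{t+1}$ are both covered twice. As $(G_i,G_j)$ is exchangeable, this gives $c_iI=c_jJ$ and $c_iJ=c_jI$, where
$$
I=\E\big[|G_i|(G_iG_j)^t\big],\qquad J=\E\big[|G_i|(G_iG_j)^t\sgn(G_iG_j)\big].
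$$
Each of the numbers $I\pm J=2\,\E[\,|G_i|(G_iG_j)^t;\ \pm G_iG_j>0\,]$ is non-zero, because the integrand has a constant sign on an event of positive probability. So $c_i=c_j=0$, and all the moments of degree $d$ vanish. \qed

\subsection{Proof of Lemma \ref{tails}}\label{prooftails}

Define $\rho_0$ by $(11\rho_0^\delta)^{1/2}=1/72$, and let $p=(2-\delta)q$. Choose $\beta>0$ such that $Z_1=Y_1+\beta$ and $Z_2=Y_2+\beta$ are non-negative. Put $M=\E[Z_1\mid Z_2]=\rho Z_2+(1-\rho)\beta$. The variable $Z_1-M$ is at least $-M$, and its $q$-th conditional moment vanishes. Hence $\E[\,|Z_1-M|^q\mid Z_2]\leq2M^q$, and
\begin{equation}\label{condbound}
\E[Z_1^q\mid Z_2]\leq(3M)^q.
\end{equation}
In particular $\E[Z_1^2\mid Z_2]\leq9M^2$, and the Paley--Zygmund inequality gives $\PP(Z_1>\rho Z_2/2\mid Z_2)\geq1/36$. The same holds with the indices exchanged, so
$$
\PP(Z_1>t)\leq36\,\PP(Z_1>t,\ Z_2>\rho t/2).
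$$
If $t\geq t_0:=6\beta/\rho^2$ and $Z_2>\rho t/2$, then $3M\leq4\rho Z_2$. In this case \eqref{condbound} and Markov's inequality give $\PP(Z_1>t\mid Z_2)\leq\min\{1,(4\rho Z_2/t)^q\}$. Let $V$ be an independent variable with
$$
\PP(V<v)=\mathbf{1}_{\{v>\rho/2\}}\min\{1,(4\rho v)^q\}.
$$
We have shown that $\PP(Z_1>t)\leq36\,\PP(Z_2>tV)$. By symmetry, $\Psi(t)=\PP(Z_1>t)+\PP(Z_2>t)$ satisfies
\begin{equation}\label{tailineq}
\Psi(t)\leq36\,\E[\Psi(tV)],\qquad t\geq t_0.
\end{equation}
Since $p/(p-q)\leq11/5$ and $q\geq3$,
$$
\E[V^{-p}]\leq p\int_{\rho/2}^\infty(4\rho v)^qv^{-p-1}\,\mathrm{d}v\leq\frac{11}5(8\rho^\delta)^q\leq(11\rho^\delta)^q\leq72^{-2q}.
$$
As $1<p<2q$, Jensen's inequality gives $\E[V^{-1}]\leq1/72$ as well.

For $\varepsilon>0$, let $S_\varepsilon=\sup_{t>0}\Psi(t)/(t^{-p}+\varepsilon t^{-1})$. It is finite because $Z_1$ and $Z_2$ are integrable. By \eqref{tailineq}, the ratio is at most $S_\varepsilon/2$ for $t\geq t_0$. It is at most $2t_0^p$ for $t<t_0$. Hence $S_\varepsilon\leq2t_0^p$. Letting $\varepsilon\to0$ gives $\Psi(t)\leq2t_0^pt^{-p}$, which proves the lemma. \qed

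\subsection{Proof of Theorem \ref{upper}}\label{proofupper}

The letters $C$ and $c$ denote positive constants that depend only on $\lambda$ and $\kappa$, and not on $C_0$. They may change from line to line. The constant $C_0$ is taken large, so that $2^n/R$ is as small as needed. We use the centered variables $y_i=x_i-\mu_i$, and put
$$
B_i=(\mathbb{Z}-\mu_i)\cap[-R,R],\qquad B_F=\prod_{i\in F}B_i.
$$
Functions on $B_F$ are extended by zero to the rest of the lattice.

\paragraph{Step 1: Gaussian estimates.} Let $G$ be centered Gaussian with covariance $RQ^{-1}$. Let $\gamma_F$ be the density of $G_F$, with $\gamma_\emptyset=1$. For a function $f$ on $B_F$ and $j\in F$, define
$$
\|f\|=\max_{B_F}\frac{|f|}{\gamma_F},\qquad (M_j^af)(y_{F\setminus j})=\sum_{y_j\in B_j}y_j^af(y_F),\qquad h^a_{F,j}(y_{F\setminus j})=\E[G_j^a\mid G_{F\setminus j}=y_{F\setminus j}].
$$
The function $h^a_{F,j}$ is a polynomial of degree at most $a$. We have $\gamma_F=\gamma_{F\setminus j}\,\varphi(y_j)$, where $\varphi$ is the normal density with mean $m=h^1_{F,j}(y_{F\setminus j})$ and a variance $v$ that does not depend on $y$. When all the coordinates are in $[-R,R]$,
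\begin{equation}\label{gauss}
|m|\leq\lambda R,\qquad\frac R\kappa\leq v\leq\frac R{1-\lambda},\qquad|\partial_j\log\gamma_F|=\frac{|y_j-m|}{v}\leq2\kappa.
\end{equation}
To see this, put $W=F^c\cup\{j\}$. Then $v=R\,[(I-A_W)^{-1}]_{jj}/\pi_j$, which gives the second bound. The coefficients of $m$ form a row of the non-negative matrix $(I-A_W)^{-1}A_{W,W^c}$. Their sum is at most $\lambda$, because $A_{W,W^c}\mathbf{1}\leq\lambda\mathbf{1}-A_W\mathbf{1}\leq\lambda(I-A_W)\mathbf{1}$.

For $0\leq a\leq k$ and $1\leq k\leq2^n$, we claim that on the boxes
\begin{equation}\label{quadrature}
|h^a_{F,j}|\leq R^{Ck},\qquad\|M_j^af\|\leq R^{Ck}\|f\|,\qquad\|M_j^a\gamma_F-h^a_{F,j}\gamma_{F\setminus j}\|\leq R^{Ck}e^{-cR}.
\end{equation}
Let $\xi$ have density $\varphi$. The first two bounds follow from $\E|\xi|^a\leq(CR)^a$ and $\sum_{y\in B_j}\varphi(y)\leq C$. For the third, note that $\E[\xi^ae^{\mathrm{i}\omega\xi}]=e^{\mathrm{i}\omega m-v\omega^2/2}\,\E[(\xi+\mathrm{i}v\omega)^a]$. By the Poisson summation formula, and since $a\leq R/\kappa$,
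$$
\Big|\sum_{y\in\mathbb{Z}-\mu_j}y^a\varphi(y)-\E[\xi^a]\Big|\leq\sum_{l\neq0}(CR|l|)^ae^{-2\pi^2l^2R/\kappa}\leq R^{Ck}e^{-cR}.
$$
For $|y|>R$ we have $|y-m|\geq(1-\lambda)|y|$, so $\varphi(y)\leq Ce^{-c_1y^2/R}$ with $c_1=(1-\lambda)^3/2$. Also $|y|^a\leq R^ae^{ay^2/R^2}\leq R^ae^{c_1y^2/(2R)}$. The terms with $|y|>R$ therefore contribute at most $R^{Ck}e^{-cR}$. This proves \eqref{quadrature}.

\paragraph{Step 2: the induction.} Put $k_f=2^{n-f}$ and $p_\emptyset=1$. By induction on $f=|F|$, we construct functions $p_F$ on $B_F$ such that
\begin{equation}\label{target}
M_j^ap_F=h^a_{F,j}\,p_{F\setminus j},\qquad\forall j\in F,\quad0\leq a\leq k_f.
\end{equation}
We also show that $\varepsilon_f:=e^{-cR}+\max_{|F|=f}\|p_F-\gamma_F\|$, with $c$ as in \eqref{quadrature}, satisfies
\begin{equation}\label{error}
\varepsilon_f\leq R^{Cn^2k_f}\,\varepsilon_{f-1}.
\end{equation}

Suppose that this has been done for the sets with fewer than $f$ sites. Label the sites of $F$ as $1,\dots,f$, write $k=k_f$, and let $g_j^a$ be the right-hand side of \eqref{target}. These data are consistent, in the sense that
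\begin{equation}\label{consistent}
M_l^{a'}g_j^a=M_j^ag_l^{a'},\qquad j\neq l,\quad0\leq a,a'\leq k.
\end{equation}
Indeed, $y_l^{a'}h^a_{F,j}$ is a polynomial of degree at most $2k=k_{f-1}$ in $y_l$. Let $F'=F\setminus\{j,l\}$. By \eqref{target} for the set $F\setminus j$, the left-hand side of \eqref{consistent} equals $p_{F'}\,\E[G_j^aG_l^{a'}\mid G_{F'}=y_{F'}]$. By symmetry, so does the right-hand side.

Start from $q_0=\gamma_F$, restricted to $B_F$. We construct $q_1,\dots,q_f$ on $B_F$ such that $M_l^aq_j=g_l^a$ for all $l\leq j$ and $a\leq k$, and then take $p_F=q_f$. Given $q_{j-1}$, the defects at site $j$ are
\begin{align*}
D^a&:=g_j^a-M_j^aq_{j-1}\\
&\phantom{:}=h^a_{F,j}(p_{F\setminus j}-\gamma_{F\setminus j})+(h^a_{F,j}\gamma_{F\setminus j}-M_j^a\gamma_F)-M_j^a(q_{j-1}-\gamma_F).
\end{align*}
By \eqref{quadrature},
\begin{equation}\label{defect}
\|D^a\|\leq R^{Ck}\big(\varepsilon_{f-1}+\|q_{j-1}-\gamma_F\|\big).
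\end{equation}

\paragraph{Step 3: dividing the defects.} For $l<j$ and $a'\leq k$, eq.\eqref{consistent} gives
$$M_l^{a'}D^a=M_j^a(g_l^{a'}-M_l^{a'}q_{j-1})=0.$$
Consider the generating polynomial of $D^a$ in variables $z_l$, with exponents counted from the lowest corner of the box. It is thus divisible by $(1-z_l)^{k+1}$ for each $l<j$, and hence by the product of these factors. Let $\mathbf{e}_l$ be the unit vectors, and put
$$
(\Delta_lw)(y)=w(y)-w(y-\mathbf{e}_l),\qquad\mathcal{D}=\prod_{l<j}\Delta_l^{k+1},
$$
so that $\mathcal{D}$ is the identity when $j=1$. Then $D^a=\mathcal{D}E^a$, where $E^a$ is supported on the points of $B_{F\setminus j}$ with $y_l+k+1\leq R$ for all $l<j$.

We need a bound on $E^a$ relative to $\gamma_{F\setminus j}$. On finitely supported functions, each factor $\Delta_l$ is undone by a partial sum in direction $l$. Up to sign, this sum can be taken from either side, and it has at most $2R+1$ non-zero terms. Fix $y$. For each $l<j$, sum over the side on which $(y_l'-y_l)\,\partial_l\log\gamma_{F\setminus j}(y)\leq0$. This expresses $E^a(y)$ as a signed sum of at most $(2R+1)^{n(k+1)}$ values $D^a(y')$. Since $\log\gamma_{F\setminus j}$ is concave, each of these points satisfies $\gamma_{F\setminus j}(y')\leq\gamma_{F\setminus j}(y)$. Hence
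\begin{equation}\label{division}
\|E^a\|\leq R^{Cnk}\|D^a\|.
\end{equation}

\paragraph{Step 4: the correction.} For each $y_{F\setminus j}\in B_{F\setminus j}$, let $J$ be the set of the $k+1$ points of $\mathbb{Z}-\mu_j$ in $[m,m+k+1)$, where $m=h^1_{F,j}(y_{F\setminus j})$. By \eqref{gauss}, $J\subset B_j$ and $\varphi\geq R^{-Ck}$ on $J$. For $y_j\in J$, let $\psi_a(y_F)$ be the coefficient of $t^a$ in the Lagrange polynomial
$$\prod_{y'\in J\setminus y_j}\frac{t-y'}{y_j-y'},$$
and let $\psi_a(y_F)=0$ if $y_j\notin J$. Then $|\psi_a|\leq(1+R)^k$. Lagrange interpolation reproduces $t^{a'}$ for $a'\leq k$, so $M_j^{a'}\psi_a=\mathbf{1}_{\{a=a'\}}$. Define
$$
w(y_F)=\sum_{a=0}^kE^a(y_{F\setminus j})\,\psi_a(y_F),\qquad q_j=q_{j-1}+\mathcal{D}w.
$$
By the support property of the $E^a$, the function $\mathcal{D}w$ is supported in $B_F$. For $l<j$ and $a\leq k$ we have $M_l^a\mathcal{D}w=0$, because $\mathcal{D}$ contains the factor $\Delta_l^{k+1}$. As $\mathcal{D}$ does not act on $y_j$, we also have $M_j^a\mathcal{D}w=\mathcal{D}E^a=D^a$. Thus $q_j$ has the required moments at all the sites $l\leq j$.

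The bounds on $\psi_a$ and $\varphi$ give $\|w\|\leq R^{Ck}\max_a\|E^a\|$. The last bound in \eqref{gauss} gives $\|\mathcal{D}w\|\leq(1+e^{2\kappa})^{n(k+1)}\|w\|$. Together with \eqref{defect} and \eqref{division}, these yield
$$
\varepsilon_{f-1}+\|q_j-\gamma_F\|\leq R^{Cnk}\big(\varepsilon_{f-1}+\|q_{j-1}-\gamma_F\|\big).
$$
After $f\leq n$ such steps, we obtain \eqref{target} and \eqref{error}.

\paragraph{Step 5: conclusion.} Since $\sum_{f=1}^nk_f<2^n$ and $\log R\leq\log C_0+3n$, eq.\eqref{error} gives
$$
\log\varepsilon_n\leq Cn^22^n\log R-cR\leq n^22^n\big(C\log C_0+3Cn-cC_0n\big).
$$
For $C_0$ large enough, this is negative for every $n$. So $p=p_{\{1,\dots,n\}}$ is strictly positive on the whole box. Applying \eqref{target} repeatedly with $a=0$ shows that $p$ has total mass one and has the $p_F$ as its margins. Let $Y$ have distribution $p$. For $F=\{1,\dots,n\}$ and $a=1$, eq.\eqref{target} reads
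$$
\E[Y_j\mid Y_l,\ l\neq j]=\sum_{l\neq j}a_{jl}Y_l.
$$
Hence $X=\mu+Y$ solves \eqref{model}. It is integer valued by construction, and non-negative because $\mu_i\geq R$. \qed

\end{document}
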